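# Blind Separation of Mixtures With Arbitrary Rank: Sharp Uniqueness Bounds and a Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Suppose that $m$ linearly independent sensors record real mixtures of any number of independent finite-variance sources, at most one of them Gaussian. A separation of deficiency $k$ is a set of $m-k$ independent linear outputs. We show that at most $(2k+1)!!$ such separations are rigid, meaning that each output is determined by the others. When $k$ is the least deficiency, at least $m-3k$ outputs are common to all separations attaining it. Both bounds are sharp. Given the exact span of the Hessians of the log-characteristic function, a randomized algorithm with $\mathrm{poly}(m)$ real-arithmetic operations finds independent outputs that include all but at most $3k$ outputs of every separation of deficiency $k$. It needs no genericity, and sub-Gaussian and super-Gaussian sources may be mixed. From the same input, all maximum separations can be described in $k!\,2^{O(k)}\mathrm{poly}(m)$ operations, although computing the least $k$ is NP-hard. When the kurtoses have one sign, a finite-sample version approximately recovers all but $O(k)$ outputs. Its sample size is polynomial in $m$, the inverse accuracy, the filter norms and an eighth moment of the data.

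***Index Terms*—**Blind source separation, cumulants, identifiability, ill-conditioned case, maximum partition, underdetermined mixtures.

## I. INTRODUCTION

Consider the instantaneous mixture
$$x=As=\sum_{j=1}^n a_js_j, \tag{1}$$
where $A$ is an unknown real $m\times n$ matrix with nonzero columns $a_j$. The sources are independent, with zero means and finite nonzero variances, and at most one is Gaussian. After discarding redundant sensors, we may assume that $\operatorname{rank}A=m$.

If $n=m$, there is essentially one way to obtain $m$ independent linear outputs [2]. If $n>m$, the sources cannot all be recovered linearly. One can still seek as many independent outputs as possible, each carrying its own group of sources.

Cao and Liu [3] characterized the attainable groupings, and Li and Wang [4] studied sequential extraction. Liu, Hu and Zhang [1] asked when the partition into the most groups is unique, how many such partitions exist, and how to find them all. They gave sufficient conditions for uniqueness and a gradient method for sources whose kurtoses have one sign. They estimated the number of partitions by random restarts, and left the case of mixed signs open.

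Another approach is to identify $A$ first. Fourth-order algorithms do so for generic matrices with $n$ up to order $m^2$ [5], and higher derivatives handle more sources under conditioning assumptions [6]. Commutators and Koszul flattenings decompose generic $m\times m\times m$ tensors of rank up to $4m/3$ [7] and $(2-\epsilon)m$ [8]. These guarantees all restrict the number and position of the columns. Independent subspace analysis [9] has a different restriction: the whole sensor space must split into independent parts.

This paper shows that the questions of [1] are governed by the *deficiency* $k=m-l$, where $l$ is the number of outputs. The main result, Theorem 3, recovers all but $3k$ outputs by linear algebra, without identifying $A$. To our knowledge, it is the first polynomial-time approximation guarantee for this problem that holds for every mixing matrix and any number of sources.

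Section II shows that most outputs of a maximum separation are unique when $k$ is small. Section III gives the sharp count of rigid separations. Section IV presents the algorithms. Section V gives examples establishing sharpness and hardness, and Section VI concludes.

## II. IDENTIFIABILITY AND COMMON OUTPUTS

*Definition 1:* A *filter* is a nonzero vector $b\in\mathbb R^m$. Its output is $b^Tx$, and its *support* is $S(b)=\{j:a_j^Tb\ne0\}$. Filters are *disjoint* if their supports are disjoint. A *separation* is a set of pairwise disjoint filters $b_1,\dots,b_l$, each taken up to scale. Its *deficiency* is $m-l$. It is *maximum* if $l$ is as large as possible.

Disjoint filters are linearly independent, so the deficiency is nonnegative. In matroid language, maximizing $l$ means packing disjoint cocircuits [10]. The corresponding deficiency for cycles in graphs was studied in [11]. Put
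$$U(b)=\operatorname{span}\{a_j:j\in S(b)\},\qquad L=\operatorname{span}\{a_ja_j^T:1\le j\le n\}.$$
Then $U(b)=Lb$, and
$$b,b'\text{ are disjoint}\iff b'\perp U(b)\iff b^TMb'=0\ \text{ for all }M\in L. \tag{2}$$

The next lemma collects standard facts. The use of these Hessians goes back to [12], and the space $L$ is also the starting point of [13].

*Lemma 1:* Outputs are mutually independent if and only if their filters are pairwise disjoint. Moreover, $L$ is spanned by the real and imaginary parts of the Hessians of $\log\mathbb E e^{it^Tx}$, as $t$ ranges over any sufficiently small ball about zero.

*Proof:* Disjointness clearly gives independence. Conversely, by the Darmois–Skitovich theorem [14], independent outputs share only Gaussian sources. They therefore share at most one source, and sharing exactly one would make their covariance nonzero.

For the second claim, merge sources with parallel columns. By Cramér's theorem, at most one merged source is Gaussian. The Hessian is $\sum_j\psi_j''(a_j^Tt)a_ja_j^T$, where $\psi_j$ is the log-characteristic function of $s_j$. If a real symmetric matrix $Q$ is orthogonal to all the Hessians, then
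$$\sum_jq_j\psi_j''(a_j^Tt)=0,\qquad q_j=a_j^TQa_j.$$
Fix $j$ with $q_j\ne0$. For each $h\ne j$, take a finite difference in a direction orthogonal to $a_h$ but not to $a_j$. This shows that $\psi_j$ is a polynomial near zero, so $s_j$ is Gaussian by Marcinkiewicz's theorem [14]. Thus at most one $q_j$ is nonzero, and setting $t=0$ shows that it vanishes too. Hence $Q\perp L$. ∎

So $L$ is determined by the observations, and it determines all separations. The following theorem is an analogue of Hajnal's lemma on maximum cliques [15].

***Theorem 1:*** If the maximum separations have deficiency $k$, then at least $m-3k$ filters belong to all of them. Equality is possible whenever $m\ge3k$.

*Proof:* Let $l=m-k$. For a finite nonempty family of maximum separations, let $\mathcal C$ be the set of common filters and $W$ the span of all their filters. We show that
$$|\mathcal C|+2\dim W\ge3l. \tag{3}$$
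This suffices, because $\dim W\le m$ and some finite family has the same intersection as the whole family.

For one separation, (3) is an equality. Now add a maximum separation $\mathcal B$, and put $D=\mathcal C\setminus\mathcal B$. We must show that $\dim W$ increases by at least $|D|/2$. Before the addition, the following property holds, since it holds for each generator of $W$:

(P) For $g\in\mathcal C$ and $w\in W$, the restriction of $A^Tw$ to $S(g)$ is a multiple of that of $A^Tg$.

Join $g\in D$ to $b\in\mathcal B$ when their supports meet. Consider the connected components $(D_c,N_c)$ with $D_c\ne\emptyset$. We have $|N_c|\ge|D_c|$, since replacing $N_c$ by $D_c$ in $\mathcal B$ gives a separation.

Suppose that $w=\sum\alpha_bb$ lies in $W$, where the sum runs over $\bigcup N_c$. By (P), if the coefficient of one neighbor of $g$ vanishes, so do those of all its neighbors. Thus one vanishing coefficient in $N_c$ forces all coefficients in $N_c$ to vanish.

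If $N_c=\{b\}$ and $D_c=\{g\}$, then $\alpha_b=0$. Otherwise (P) gives $\theta\ne0$ such that $b-\theta g$ is a filter with support $S(b)\setminus S(g)$, and $S(g)\subset S(b)$. Replacing $b$ by $g$ and $b-\theta g$ would then enlarge $\mathcal B$.

Consequently, $\dim(W\cap\operatorname{span}\bigcup N_c)$ is at most the number of components with $|N_c|\ge2$. The increase in $\dim W$ is therefore at least $\sum_c|N_c|/2\ge|D|/2$. Example 2 gives equality in the theorem. ∎

## III. NUMBER OF MAXIMUM PARTITIONS

*Definition 2:* A separation is *rigid* if, for each $i$, every filter disjoint from all $b_h$ with $h\ne i$ is a multiple of $b_i$. If the supports of a separation cover all sources, they form a *partition*. A *maximum partition* is a partition with the most blocks.

These are the partitions of [1]. A partition determines its outputs up to scale exactly when its separation is rigid. This is the setting in which [1] counts classes of outputs.

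We first prove a polynomial inequality. Its proof is the commutative counterpart of the exterior-algebra argument of Scott and Wilmer [16]. Our use of products of linear forms afterward follows Lovász [17].

*Lemma 2:* Let $u_1,\dots,u_N\in\mathbb R^m$. Let $p_i$ be homogeneous polynomials of degrees $j_i\ge1$ such that $p_i(u_h)\ne0$ if and only if $i=h$. Then
$$\sum_i\binom{m-1+j_i}{j_i}^{-1}\le1.$$

*Proof:* Let $D_j=\binom{m-1+j}{j}$. For a space $F$ of forms of degree $j$, let $F^+$ be the span of its products with linear forms. Fix a monomial order, so that $F$ has exactly $\dim F$ leading monomials.

Join each of them to its product with each variable, and weight the edge by the exponent of that variable in the product. Every product is a leading monomial of $F^+$. Each original monomial sends weight $m+j$, and each product receives at most $j+1$. Hence
$$\dim F^+/D_{j+1}\ge\dim F/D_j.$$

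Let $F_j$ consist of the degree-$j$ forms vanishing at every $u_h$ with $j_h>j$. It contains $F_{j-1}^+$ and all $p_i$ of degree $j$. Evaluation at the corresponding $u_i$ shows that these $p_i$ are independent modulo $F_{j-1}^+$. Thus
$$\frac{\dim F_j}{D_j}\ge\frac{\dim F_{j-1}}{D_{j-1}}+\frac{\#\{i:j_i=j\}}{D_j}.$$
Summing over $j$ proves the lemma. ∎

***Theorem 2:*** Every mixing matrix has at most
$$(2k+1)!!=1\cdot3\cdots(2k+1)$$
rigid separations of deficiency $k$. For every $m\ge2k+1$, some matrix attains this bound with its maximum partitions.

*Proof:* Put $f(k)=(2k+1)!!$, with $f(k)=0$ for $k<0$, and put $\rho(b)=\dim U(b)$. We use induction on $m$. The case $l=0$ is trivial, so let $l\ge1$.

Restricting the filters to a subspace gives a smaller instance, whose columns are the nonzero projections of the $a_j$. Deleting $b$ from a rigid separation leaves a rigid separation in $U(b)^\perp$. Hence
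$$\text{at most }f(k-\rho(b)+1)\text{ of the separations contain a given }b. \tag{4}$$

*Case 1: Some filter $b$ has $\rho(b)=1$.* The columns in $S(b)$ are parallel, so $b$ overlaps at most one member of any separation. Every rigid separation therefore contains $b$, and (4) gives the bound.

In the remaining cases, $\rho(b)\ge2$ for every filter.

*Case 2: $m\ge2k+1$.* Choose $m$ independent columns, with dual basis $u_1,\dots,u_m$. Each of the $l$ disjoint supports contains a chosen column. At least $2l-m=m-2k$ of them contain exactly one, and the corresponding filters belong to the dual basis up to scale. By (4) and double counting, the number of separations is at most
$$\frac m{m-2k}f(k-1)\le(2k+1)f(k-1)\le f(k).$$

*Case 3: $m\le2k$.* Fix a column $a$. By induction, at most $f(k-1)$ of the separations lie in $a^\perp$. Each of the others contains exactly one filter $b$ with $a^Tb\ne0$. Let $\mathcal F$ be the set of these filters.

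For $b\in\mathcal F$, extend $a$ to a basis of $U(b)$ using columns from $S(b)$. Let $p_b(u)$ be the product of $a_j^Tu$ over the added columns. Its degree is $j_b=\rho(b)-1\in[1,k]$, and $p_b(b)\ne0$.

Suppose that $p_b(b')\ne0$ for some $b'\in\mathcal F$. Then the whole basis lies in $S(b')$, so $U(b)\subseteq U(b')$. Thus $b$ is disjoint from the other members of a rigid separation containing $b'$, which forces $b=b'$ up to scale.

Lemma 2 therefore applies to every finite subset of $\mathcal F$. By (4), the number of separations not contained in $a^\perp$ is at most
$$\sum_{b\in\mathcal F}f(k-j_b)\le\max_{1\le j\le k}\binom{2k-1+j}{j}f(k-j).$$
The ratio of term $j+1$ to term $j$ is $(2k+j)/[(j+1)(2k-2j+1)]$. Its denominator exceeds its numerator by $2j(k-j-1)+1>0$. The maximum is thus $2kf(k-1)$, and the total is at most $(2k+1)f(k-1)=f(k)$.

Example 1 attains the bound. ∎

*Remark 1:* A separation of deficiency zero is automatically rigid, so Theorem 2 contains the classical uniqueness theorem. With one, two or three outputs missing, there are at most $3$, $15$ or $105$ rigid separations, whatever $m$ and $n$ are. Theorem 4 bounds the number of maximum partitions without assuming rigidity.

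## IV. SEPARATION ALGORITHMS

We count exact real-arithmetic operations. We allow Gaussian sampling, and univariate root finding at a cost polynomial in the degree. Theorems 3 and 4 take an exact basis of $L$ as input. Matrices carry the Frobenius inner product.

For $M_1,M_2,M_3\in L$, define an operator on $m\times3$ matrices $Z=[z_1\ z_2\ z_3]$ by
$$\Phi Z=[\,M_2z_3-M_3z_2,\ \ M_3z_1-M_1z_3,\ \ M_1z_2-M_2z_1\,]. \tag{5}$$
This operator is skew-symmetric. It is Strassen's flattening [18], the simplest of the Koszul flattenings used in [8]. There, the method relies on the ranks of the source contributions adding up. We make no such assumption.

*Separation Procedure:*

**Step 1)** Draw $m$ triples of independent matrices from a nondegenerate Gaussian distribution on $L$. Let $W$ be the span of the columns of all matrices in the kernels of the resulting operators (5). Let $P$ be the orthogonal projection onto $W$.

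**Step 2)** Draw two more matrices $M,M'$, and restrict their bilinear forms to $W$. Compute the generalized eigenvectors of this pair that have simple real eigenvalues. Return those $b$ for which $\dim(PLb)=1$.

***Theorem 3:*** For every mixture (1), the procedure uses $\mathrm{poly}(m)$ operations and, with probability one, returns a separation $\mathcal O$ with the following property. For every $k$ and every separation $\mathcal B$ of deficiency $k$,
$$|\mathcal B\setminus\mathcal O|\le3k.$$
In particular, the deficiency of $\mathcal O$ is at most four times the least possible.

*Proof:* Nondegenerate Gaussian distributions on $L$ have the same null sets. We may therefore analyze
$$M=\sum_jg_ja_ja_j^T,\qquad g_j\text{ independent }N(0,1). \tag{6}$$

*1) The space $W$ is almost surely constant.* A fixed vector $\xi$ is orthogonal to all columns of all matrices in $\ker\Phi$ exactly when $\xi e_1^T,\xi e_2^T,\xi e_3^T\in\operatorname{range}\Phi$. This is an equality between two ranks of polynomial matrices, so it has probability zero or one.

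Let $W_*^\perp$ be the subspace of vectors for which the probability is one. Almost surely, each triple contributes a subspace of $W_*$, and enlarges the current span unless that span is already $W_*$. Hence $W=W_*$ almost surely.

*2) The output is almost surely constant.* Call a filter $b\in W$ *isolated* if $PLb$ is a line, say $\mathbb Rc$. Then $Pa_j\in\mathbb Rc$ for all $j\in S(b)$. It follows that $W=\mathbb Rb\oplus(W\cap c^\perp)$, and that filters in the second summand are disjoint from $b$.

The restrictions of $M$ and $M'$ are thus block diagonal, with independent blocks. They are almost surely nonsingular, since $L$ contains a positive definite matrix. The eigenvalue belonging to $b$ has a continuous distribution and is independent of the other block, so it is almost surely simple.

Two distinct isolated filters $b,b'$ are therefore eigenvectors with different eigenvalues, which gives $b'^TMb=0$. Since $PMb$ spans $PLb$, they are disjoint by (2). So the isolated filters form a separation $\mathcal O$, and Step 2 almost surely returns exactly this set. It remains to consider one fixed separation $b_1,\dots,b_l$.

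*3) Decomposition.* Let $K=\{b_1,\dots,b_l\}^\perp$, which has dimension $k$. Scale the filters so that $\sum_j(a_j^Tb_i)^4=1$, and write
$$Mb_i=d_ic_i+r_i,\qquad d_i=b_i^TMb_i,\qquad c_i=\sum_j(a_j^Tb_i)^3a_j. \tag{7}$$
Then $d_i$ is standard normal and $c_i=\mathbb E[d_iMb_i]$. Hence $r_i$ is a centered Gaussian vector independent of $d_i$. Since $c_i^Tb_h=\delta_{ih}$, its covariance $\Gamma_i$ has range
$$K_i=U(b_i)\cap K.$$
The pairs $(d_i,r_i)$ are independent for different $i$, because the supports are disjoint.

For a triple of matrices, collect the three scalars in $\mathbf d_i\in\mathbb R^3$ and the three residuals in $X_i\in\mathbb R^{m\times3}$. Taking cross products row by row,
$$w_i:=\Phi(b_i\mathbf d_i^T)=(c_i\mathbf d_i^T+X_i)\times\mathbf d_i=X_i\times\mathbf d_i. \tag{8}$$
The $w_i$ are independent random elements of $K^3$, the $3k$-dimensional space of matrices with columns in $K$. For fixed $Z$,
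$$\mathbb E\langle Z,w_i\rangle^2=2\operatorname{tr}(Z^T\Gamma_iZ). \tag{9}$$
Thus $K_i^3$ is the smallest subspace containing $w_i$ almost surely.

The rank of each subfamily of the $w_i$ is almost surely constant. Let $\Lambda$ be the deterministic set of indices $i$ for which $w_i$ almost surely lies outside the span of the others. These $w_i$ are linearly independent, so $|\Lambda|\le3k$. Fix $i\notin\Lambda$.

*4) We have $W\perp K_i$.* Condition on all $w_h$ with $h\ne i$. Their span contains $w_i$ almost surely, so it contains $K_i^3$. By (8), $K_i^3\subseteq\operatorname{range}\Phi=(\ker\Phi)^\perp$.

*5) We have $b_i\in W$.* Fix $\xi\perp W$. Whenever $\sum_h\alpha_hw_h=0$, the matrix $\sum_h\alpha_hb_h\mathbf d_h^T$ lies in $\ker\Phi$. So, almost surely, for all $\alpha$,
$$\sum_h\alpha_hw_h=0\quad\Longrightarrow\quad\sum_h\alpha_h(\xi^Tb_h)\mathbf d_h=0. \tag{10}$$
Replacing $(\mathbf d_i,X_i)$ by $(-\mathbf d_i,-X_i)$ preserves the joint distribution and leaves every $w_h$ unchanged. Hence (10) also holds almost surely with the sign of $\mathbf d_i$ reversed. Choose a dependency with $\alpha_i\ne0$ and subtract the two conclusions. This gives $\xi^Tb_i=0$.

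By 4) and 5), $b_i\in W$ and $PLb_i=\mathbb RPc_i\ne0$. Hence $b_i\in\mathcal O$. ∎

*Corollary 1:* Suppose that $l>3k$ and that, for each $j\le k$, any $j$ of the spaces $K_i$ together span at least $j$ dimensions. Then the procedure almost surely recovers all $l$ filters.

*Proof:* Dependencies among the $w_h$ involve only indices outside $\Lambda$. By part 4), the span of these $w_h$ contains $K_h^3$ for every $h\notin\Lambda$. The remaining $w_i$ are independent modulo this span. Hence
$$|\Lambda|\le3\bigl(k-\min(k,l-|\Lambda|)\bigr).$$
If $\Lambda\ne\emptyset$, this gives $2|\Lambda|\ge3(l-k)>6k$, a contradiction. ∎

Theorem 3 also leads to an exact solution.

***Theorem 4:***

1. Let $k$ be the least deficiency and $l=m-k$. From a basis of $L$, a randomized algorithm almost surely computes, in $k!\,2^{O(k)}\mathrm{poly}(m)$ operations, at most $(32k+16)^k$ tuples of subspaces $(V_1,\dots,V_l)$. The maximum separations are exactly the choices of one filter from each subspace of one tuple.
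2. If the maximum partitions have $m-k$ blocks, there are at most $(32k+16)^k$ of them.

*Proof:* See the Appendix.

Since $(2k+1)!!\ge k!$, Example 1 shows that the dependence on $k$ is optimal up to a factor $2^{O(k)}$.

We now turn to estimated statistics. As in [1], assume that the fourth cumulants $\kappa_j$ are all positive or all negative. Independent Gaussian noise of unknown covariance may be added to (1). Absorb $|\kappa_j|^{1/4}$ into $a_j$. Up to sign, the fourth cumulant tensor is then $T=\sum_ja_j^{\otimes4}$. Scale the data so that $\sum_j|a_j|^4\le1$, and put
$$\|b\|_T^4=\sum_j(a_j^Tb)^4,\qquad\chi(b,b')=\sum_j(a_j^Tb)^2(a_j^Tb')^2.$$
The *crosstalk* $\chi$ is the absolute $(2,2)$ cross-cumulant of the two outputs.

***Theorem 5:*** Under these assumptions, there are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Let $R\ge2$ and $0<\epsilon\le1/2$. Let $b_1,\dots,b_{m-k}$ be a separation with $\|b_i\|_T=1$ and $|b_i|\le R$. Given $R$, $\epsilon$ and an estimate satisfying
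$$\|\hat T-T\|\le(\epsilon/(mR))^C,$$
the algorithm returns, with probability at least $1-\epsilon$, filters such that:

1. their $T$-norms are within $\epsilon$ of one, and their pairwise crosstalks are at most $\epsilon$;
2. for all but at most $121k$ indices $i$, one of them is within $\epsilon$ of $\pm b_i$ in the $T$-norm.

*Proof:* See the Appendix.

*Remark 2:* With $N$ independent samples, the empirical cumulant has expected error $O((\mathbb E|x|^8/N)^{1/2})$. Thus $\mathrm{poly}(m,R,1/\epsilon,\mathbb E|x|^8)$ samples suffice. No bound on $n$, angle between columns or spectral gap is required. The constant $121$ has not been optimized.

## V. EXAMPLES

*1) Example 1:* Let $m=2k+1$, and take the columns $e_1,\dots,e_m$ and $-\sum_ie_i$. The vectors $A^Tb$ are exactly the vectors in $\mathbb R^{2k+2}$ with sum zero. The maximum separations therefore correspond to the $(2k+1)!!$ perfect matchings of the sources. They are rigid, have deficiency $k$, and are maximum partitions.

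For a block diagonal mixing matrix, each filter of a maximum separation lies in one block, since otherwise it could be split. Adding an identity block thus gives equality in Theorem 2 for every larger $m$.

*2) Example 2:* Take $k$ diagonal copies of the $3\times4$ matrix of Example 1, together with an identity block of size $m-3k$. The least deficiency is $k$. Only the $m-3k$ filters of the identity block are common to all maximum separations, so Theorem 1 is sharp.

Any separation uses at most one of the three matchings in each block. It therefore misses $2k$ filters of some maximum separation. No algorithm can replace $3k$ in Theorem 3 by less than $2k$.

*3) Example 3:* Let $l>3k$, and let $K$ be spanned by the last $k$ coordinate vectors of $\mathbb R^{l+k}$. For each $i\le l$, take any number of columns in $e_i+K$, including two with difference $\delta_i$. Assume that any $k$ of the $\delta_i$ are independent. Add arbitrary columns in $K$, and apply an unknown invertible matrix. By Corollary 1, all $l$ group outputs are recovered exactly, however many sources each group contains and whatever the signs of their kurtoses.

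*4) Example 4:* Given a graph on $m$ vertices, take a column $e_v$ for each vertex and a column $e_u+e_v$ for each edge. Two filters are disjoint exactly when their nonzero coordinates form disjoint vertex sets with no edge between them. The least deficiency is therefore the vertex cover number.

Computing it is thus NP-hard [19], even if $A$ is known and the sources are identically distributed. Approximation within a fixed factor below two is hard under the Unique Games Conjecture [20], and a recent preprint states this hardness unconditionally [21].

## VI. CONCLUSION

The deficiency controls both the ambiguity and the cost of blind separation at arbitrary rank. We obtained sharp bounds on the number of common outputs and of rigid separations. With exact statistics, we obtained a factor-four approximation and a complete enumeration, both valid for mixed sub-Gaussian and super-Gaussian sources.

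Two questions remain open. The least loss achievable in polynomial time in Theorem 3 lies between $2k$ and $3k$. Also, the finite-sample guarantee is proved only for kurtoses of one sign.

## APPENDIX: PROOFS OF THEOREMS 4 AND 5

*Proof of Theorem 4:* Call $a$ a *virtual column* if $aa^T\in L$. Every column is virtual. By (2), a virtual column is orthogonal to all but at most one filter of any separation.

Fix $l=m-k$. We build a tree whose nodes are lists $(V_1,\dots,V_g)$ of nonzero subspaces with direct sum. A separation $b_1,\dots,b_l$ is *compatible* with a node if the subspaces can be given labels in $\{1,\dots,l\}$ so that each $b_i$ lies in the sum of those labeled $i$.

The root consists of the lines of the basis dual to $m$ independent virtual columns. Each dual vector occurs in the expansion of at most one $b_i$, so every separation is compatible with the root.

Discard nodes with $g<l$. A remaining node is *terminal* if filters in different subspaces are disjoint. Otherwise, choose a virtual column $a$ that is nonorthogonal to $t\ge2$ of the subspaces. Form a child for each partition of these $t$ subspaces into $s$ classes with one class marked. In that child, replace each class by its sum, intersect the unmarked sums with $a^\perp$, and delete zero spaces.

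A compatible separation remains compatible with some child. To see this, partition by labels and mark the class of the filter nonorthogonal to $a$, if there is one. For an unmarked label $i$, both $b_i$ and its components outside that class are orthogonal to $a$. So is its component in the class.

To count leaves, put
$$\mu=g-l,\qquad\varphi=\sum_h\dim V_h+g-2l.$$
At the root, $(\mu,\varphi)=(k,2k)$, and both are nonnegative at every retained node. Passing to a child lowers $\mu$ by at least $t-s$ and $\varphi$ by at least $t-1$. We generate children only when $t-s\le\mu$ and $t-1\le\varphi$. In particular, $t\le2k+1$.

There are at most $s\binom ts s^{t-s}$ marked partitions into $s$ classes. By induction, a retained node has at most $4^\varphi(2k+1)^\mu$ leaves, including discarded ones, because
$$\sum_ss\binom ts s^{t-s}\,4^{1-t}(2k+1)^{s-t}\le t\,2^{t-1}4^{1-t}\le1.$$
The tree thus has at most $(32k+16)^k$ leaves and depth at most $2k$.

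If $k$ is the least deficiency, every terminal node has exactly $l$ subspaces. This gives the description in part 1.

For part 2, take a terminal node compatible with a maximum partition. Each filter lies in a single subspace, since otherwise the partition could be refined. The supports cover all sources, so they are precisely the supports of the subspaces. The node therefore determines the partition.

It remains to find virtual columns from $L$. Both the root and the branching step require a virtual $a$ with $(a^Tu)(a^Tu')\ne0$, for given overlapping filters $u,u'$, possibly equal. By Theorem 3, we have a separation of deficiency at most $4k$. (If the procedure returns nothing, use any single filter.) Every virtual column is orthogonal to all but at most one of its filters, and so lies in one of at most $m$ known subspaces of dimension at most $4k+1$.

In each subspace, solve
$$\operatorname{dist}(aa^T,L)^2=0,\qquad(a^Tu)(a^Tu')\ne0.$$
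Two sign conditions of degree at most four in $r$ real variables can be decided, and a solution found, in $2^{O(r)}$ operations [22, Ch. 13]. Finally, since $k$ is unknown, build the trees for $0,1,\dots$ until a terminal node appears. ∎

For Theorem 5, we need a quantitative version of part 4) of the proof of Theorem 3. We use the Carbery–Wright inequality [23]: a nonzero polynomial $p$ of degree at most six in Gaussian variables satisfies $\Pr(|p|\le\beta\,\mathbb E|p|)=O(\beta^{1/6})$.

*Lemma 3:* Let $z_1,\dots,z_l$ be independent random vectors in a fixed $D$-dimensional subspace. Suppose that their coordinates are polynomials of degree at most three in Gaussian variables, and put $\Omega_i=\mathbb Ez_iz_i^T$. Let $\lambda>0$, $0<\beta<1$ and $\beta\Theta>1$. With probability $1-O(l\beta^{1/6})$,
$$\Omega_i\preceq\Theta\Bigl(\lambda I+\sum_hz_hz_h^T\Bigr)$$
holds for all but at most $D\log(1+\sum_h|z_h|^2/\lambda)/\log(\beta\Theta)$ indices $i$.

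*Proof:* Start with $F=\lambda I$. While some unrevealed index has $\operatorname{tr}(\Omega_iF^{-1})>\Theta$, reveal the first such $z_i$ and add $z_iz_i^T$ to $F$. This multiplies $\det F$ by $1+z_i^TF^{-1}z_i$.

The choice of $i$ depends only on previously revealed vectors. The factor therefore exceeds $\beta\Theta$, except with conditional probability $O(\beta^{1/6})$. The total growth of the determinant is at most $(1+\sum_h|z_h|^2/\lambda)^D$, which bounds the number of steps. At termination, every unrevealed index satisfies $\Omega_i\preceq\Theta F$. ∎

*Proof of Theorem 5:* Put $Q=mR/\epsilon$. Write $f\lesssim g$, or $f=O^*(g)$, if $\|f\|\le Q^cg$ for an absolute constant $c$. Let $\tau=Q^{-C_0}$ and $C=8C_0$. The absolute constant $C_0$ is chosen last, sufficiently large, and none of the exponents $c$ depends on it.

Regard $T$ as the positive semidefinite operator $G\mapsto\sum_j(a_j^TGa_j)a_ja_j^T$ on symmetric matrices. Project $\hat T$ onto the positive semidefinite cone, which does not increase its error. For a standard Gaussian $G$, the matrix $M=T^{1/2}G$ has distribution (6), and $\hat M=\hat T^{1/2}G$ is computable. Use the notation (7)–(9), noting that $|c_i|\le1$ and $\operatorname{tr}\Gamma_i\le1$.

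We discard events of total probability at most $\epsilon$. Outside them, each of the $O(m)$ Gaussian vectors used has norm $\lesssim$ its root mean square, and $|d_{i1}|\gtrsim1$ for all $i$. We also discard the failure events of Lemma 3, with $\beta\gtrsim1$, and of the eigenvalue gaps below. Since $\|\hat T^{1/2}-T^{1/2}\|_{\rm op}\le\|\hat T-T\|^{1/2}$, we have $\hat M-M=O^*(\tau^4)$.

*1) Finding the subspace.* Form $\hat\Phi$ from one triple. Let $\mathcal N$ be spanned by its right singular vectors with singular values at most $\tau^3$. Put $\Pi=\sum ZZ^T$, summed over an orthonormal basis of $\mathcal N$. Let $P$ project onto the eigenvectors of $\Pi$ with eigenvalues above $\tau^2$. We claim that all but at most $60k$ indices satisfy
$$\operatorname{tr}(P\Gamma_i)\lesssim\tau,\qquad|b_i-Pb_i|^2\lesssim\tau. \tag{11}$$

For a unit $Z\in\mathcal N$ and every $h$,
$$\langle Z,w_h\rangle=-\langle\Phi Z,b_h\mathbf d_h^T\rangle=O^*(\tau^3).$$
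Apply Lemma 3 to the $w_i$, with $D=3k$, $\lambda=\tau^6$ and $\Theta=\tau^{-3}$. By (9), nonexceptional indices satisfy $\operatorname{tr}(\Pi\Gamma_i)\lesssim\tau^3$. Since $P\preceq\tau^{-2}\Pi$, the first bound follows.

Now let $\xi$ be a unit vector with $P\xi=0$. For $f=1,2$, the projection of $\xi e_f^T$ onto $\mathcal N$ has norm at most $\tau$. The skew operator $\hat\Phi$ is invertible on $\mathcal N^\perp$. Hence there are $Z_f$ with $\|Z_f\|\le\tau^{-3}$ and $\Phi Z_f=\xi e_f^T+O^*(\tau)$. Pairing with $b_h\mathbf d_h^T$ gives
$$(\xi^Tb_h)d_{hf}+\langle Z_f,w_h\rangle=O^*(\tau). \tag{12}$$
Thus $(Z_1,Z_2)$ has inner product $O^*(\tau)$ with every $z_h=(d_{h2}w_h,-d_{h1}w_h)$.

Apply Lemma 3 to these $z_h$, with $D=6k$, $\lambda=\tau^8$ and $\Theta=\tau^{-1}$. For nonexceptional $i$, the quadratic form $\Omega_i$ at $(Z_1,Z_2)$ is $O^*(\tau)$. This form is the sum, over corresponding rows $p_1,p_2$ of $\Gamma_i^{1/2}Z_1$ and $\Gamma_i^{1/2}Z_2$, of
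$$\mathbb E_{\mathbf d}\,|\mathbf d\times(d_2p_1-d_1p_2)|^2,\qquad\mathbf d\sim N(0,I_3).$$
The last expression is a fixed positive definite form on $\mathbb R^6$. Indeed, if it vanishes, every nonzero vector is an eigenvector of the map $\mathbf d\mapsto d_2p_1-d_1p_2$. That map is then scalar, and it annihilates $e_3$, so it is zero.

Consequently $\|\Gamma_i^{1/2}Z_1\|^2\lesssim\tau$. Writing $X_i=\Gamma_i^{1/2}G_i$ with $\|G_i\|\lesssim1$, we get $\langle Z_1,w_i\rangle=O^*(\tau^{1/2})$. By (12), $\xi^Tb_i=O^*(\tau^{1/2})$ uniformly in $\xi$. This is the second bound.

As $C_0$ grows, the two exceptional counts are at most $(6+o(1))k$ and $(48+o(1))k$. The claim follows.

*2) Finding candidates.* Put $\nu=\tau^{1/2}$ and, with a fresh matrix $M$, define
$$H=T(I)=\mathbb E[(\operatorname{tr}M)M],\qquad J=(PHP+\nu I)^{-1/2},\qquad B=JPMPJ.$$
The computable versions $\hat J$ and $\hat B$ differ from these by $O^*(\tau)$. The $m$ candidates are $P\hat Jv$, where $v$ runs over an orthonormal eigenbasis of $\hat B$.

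Fix $i$ satisfying (11). The number $h_i=b_i^THb_i=\sum_j|a_j|^2(a_j^Tb_i)^2$ lies in $[R^{-2},1]$. Since $\mathbb E(\operatorname{tr}M)^2\le1$, (7) and (11) give
$$(PHP+\nu I)b_i=h_iPc_i+O^*(\nu).$$
Thus $v_i=J^{-1}b_i$ satisfies
$$v_i=h_iJPc_i+O^*(\nu^{1/2}),\qquad|v_i|^2=h_i+O^*(\nu).$$

Gaussian regression gives $M=d_i(c_ic_i^T+\Gamma_i)+M'$, where $M'$ is independent of $d_i$ and $M'b_i=r_i$. By (11),
$$JP\Gamma_iPJ=O^*(\nu),\qquad JPM'PJv_i=O^*(\nu^{1/2}).$$
Let $\bar v_i=v_i/|v_i|$, and let $B'$ be the compression of $JPM'PJ$ to $\bar v_i^\perp$. Then
$$\hat B=(d_i/h_i)\bar v_i\bar v_i^T+B'+O^*(\nu^{1/2}).$$
Since $d_i$ is independent of $B'$, the distance from $d_i/h_i$ to the spectrum of $B'$ is $\gtrsim1$, except with probability $\epsilon/(4m)$. By the Davis–Kahan perturbation bound, one computed eigenvector satisfies $|v-\bar v_i|\lesssim\nu^{1/2}$, up to sign.

For $u=PJ(v-\bar v_i)$, we have $|u|\lesssim1$ and $u^THu\le|v-\bar v_i|^2\lesssim\nu$. Therefore $\|u\|_T^4\le|u|^2u^THu\lesssim\nu$. Using $\|\cdot\|_T\le|\cdot|$ and (11), we obtain
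$$\bigl\|P\hat Jv-b_i/|v_i|\bigr\|_T\lesssim\nu^{1/4}. \tag{13}$$

*3) Selecting outputs.* Discard candidates whose estimated fourth power of the $T$-norm is below $1/2$. Normalize the others to estimated $T$-norm one. They have Euclidean norm $O(\nu^{-1/2})$, so their norms and crosstalks are estimated within $O^*(\tau^7)$.

Every candidate in (13) survives, and is then within $O^*(\nu^{1/4})$ of $\pm b_i$ in the $T$-norm. Call these candidates good. They are distinct, and by Hölder's inequality their pairwise crosstalks are $O^*(\nu^{1/2})$.

While some pair has estimated crosstalk above $\epsilon/2$, delete both members. Each deleted pair contains a candidate that is not good, and there are at most $m-(l-60k)=61k$ of those. Thus at most $60k+61k=121k$ indices are lost. For large $C_0$, the remaining filters satisfy both conclusions. ∎
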